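# When Does Regret Rounding Find the Optimum of a Distributed Constraint Optimization Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Context-based regret-matching solves distributed constraint optimization problems (DCOPs) by sampling along a pseudo tree, and it keeps exploring by rounding all regrets up to a floor $t^\alpha$. Its regret has been bounded, but this does not tell whether it ever finds an optimal solution. We answer that question for the tabular scheme with $0<\alpha<1$. Call a non-leaf agent that sees all its ancestors, together with those ancestors, a trunk. For $m\ge2$, the scheme almost surely finds an optimum of every DCOP with a largest trunk of $m$ agents and $m'$ other non-leaf agents if and only if $(1-\alpha)(1-2^{-m}+m'/2)\le1$. Behind this threshold is an exact law. On runs whose strategies converge to a strict policy, an assignment is sampled infinitely often if and only if it satisfies a Kraft-type inequality. On random graphs of fixed density with lexicographic pseudo trees, the threshold for worst-case costs is $\alpha=1-\Theta(1/\log n)$. Finally, we construct trees on which every local optimum is global, yet with high probability the scheme stays $\Omega(n)$ above the optimal cost forever.

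## 1 Introduction

In a distributed constraint optimization problem (DCOP) [Modi *et al.*, 2005], agents choose values for their variables so as to minimize a sum of local costs. Local search methods such as MGM [Maheswaran *et al.*, 2004] are cheap, but they stop at local optima. To escape these, Deng *et al.* [2021] run regret-matching [Hart and Mas-Colell, 2000] on a pseudo tree, with a separate regret table for each context. Their *regret rounding scheme* (RRS) raises small regrets to a growing floor, so that every value keeps a positive probability.

The theory of such methods concerns regrets and equilibria. Deng *et al.* bound the regret of each table. Anagnostides *et al.* [2026] and Lin *et al.* [2026] determine when context-free regret-matching approaches a Nash equilibrium of a potential game, and such an equilibrium need not be optimal. Zilberstein *et al.* [2026] evaluate context-based variants empirically. We know of no result on *which assignments rounding actually explores*, or on whether the optimum is among them.

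For other heuristics this question is classical [Hoos, 1999]. In ant colony optimization [Gutjahr, 2002] and the cross-entropy method [Costa *et al.*, 2007], one multiplies per-variable lower bounds on the sampling probabilities and asks that the product be non-summable. Al Marjani *et al.* [2021] use the same product to find the forced exploration needed in Markov decision processes. For RRS with $M$ non-leaf agents, this argument gives the sufficient condition $(1-\alpha)M/2\le1$. It ignores that rarely visited contexts explore more. That effect is known to make every state recur [Singh *et al.*, 2000], and Coquelin and Munos [2007] derived a doubly exponential lower bound for tree search from repeated square roots of visit counts. A similar recursion appears here. It interacts with a floor that follows the global clock and with contexts that forget some ancestors.

In this paper, we determine what tabular RRS explores. Our contributions are as follows. (1) We give a sharp threshold for finding the optimum, valid for all costs and finite domains. It improves the coefficient $M/2$ by charging an entire trunk, however long, less than 1. (2) On runs that converge to a strict policy, we find the exact polynomial rate at which each assignment is sampled. As in stochastic stability [Young, 1993], the exponent adds up deviations, but here their prices halve with each deviation needed to reach the context. We also show that every pure strict policy is the limit with positive probability. (3) On random graphs of fixed density with lexicographic pseudo trees, the worst-case threshold is $1-\Theta(1/\log n)$, whereas the product argument gives only $1-\Theta(1/n)$. (4) We show that contexts can create traps that local search does not have. Proofs are in the appendix.

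## 2 Backgrounds

In this section, we recall DCOPs, pseudo trees and the algorithm.

### 2.1 DCOPs and Pseudo Trees

There are $n\ge2$ agents, each with one variable over a finite domain. Each edge of a connected constraint graph carries a cost function, possibly zero, and the goal is to minimize the total cost. Adding constants changes nothing, and a unary cost can be absorbed into an incident edge.

A *pseudo tree* is a depth-first search tree of the graph. The *depth* of an agent is its number of ancestors. The *separator* $Sep(i)$ consists of the ancestors adjacent to $i$ or to a descendant of $i$. If $j$ is a child of $i$, then
$$Sep(j)\subseteq Sep(i)\cup\{i\}.\tag{1}$$
We call non-leaf agents *samplers*. A *sample* $x$ assigns all samplers, and its restriction $c_i(x)$ to $Sep(i)$ is the *context* of $i$. A *table* is a pair $(i,c)$ of a sampler and a context. The sample $x$ *visits* it if $c_i(x)=c$.

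### 2.2 Regret Rounding

Fix $0<\alpha<1$ and let $\delta_t=t^\alpha$. Each table holds a vector $R^t$, initially zero. Its strategy in round $t$ is $\pi^t=R^{t-1}/\|R^{t-1}\|_1$, or uniform before its first visit.

In each round, the samplers draw their values top-down from the strategies of the visited tables. The agents then refine the solution bottom-up. Agent $i$ computes the local cost $S^t(a)$ of each value $a$ against the sampled values of its ancestors and the refined values of its descendants. Its refined value is a minimizer of $S^t$, with ties broken by a fixed rule. Each visited table is updated by
$$r^t(a)=\langle\pi^t,S^t\rangle-S^t(a),\qquad R^t(a)=\max\{\delta_t,\;R^{t-1}(a)+r^t(a)\}.\tag{2}$$
Other tables are unchanged, and for them we put $r^t=0$.

The refined values are the *output* of the round. Refinement never increases the cost, so a sample that extends to an optimal solution produces an optimal output. We call RRS *complete* on an instance if, with probability one, some output is optimal.

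This is the tabular scheme of Deng *et al.* [2021] with unrestricted memory. Their experiments use $\alpha=0.45$. We do not analyze their neural approximation.

## 3 Completeness of Regret Rounding

In this section, we assume nothing about convergence. We show that every context is explored in Sect. 3.1 and derive the threshold in Sect. 3.2.

### 3.1 Exploration of Contexts

Let $N_t$ be the number of visits to a table in the first $t$ rounds, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 1.** *However the samples are drawn, every table satisfies $\sum_{s<\tau\le t}r^\tau(a)\le R^t(a)$ and $\|R^t\|^2=O(\delta_t^2+\delta_tN_t)$, with a constant depending only on the instance.*

So the regret is $O(t^{(1+\alpha)/2})$, which is sublinear for all $\alpha<1$. This order also follows from Theorem 3 of Deng *et al.* with zero approximation error. If $t'$ is the last visit before round $t$, then every value $a$ has
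$$\pi^t(a)=\Omega\Big(\min\big\{1,\sqrt{\delta_{t'}/N_{t'}}\big\}\Big)=\Omega\big(t^{-(1-\alpha)/2}\big).\tag{3}$$

This suggests that a table visited $N$ times tries each value about $\sqrt{N\delta_t}$ times. Starting from $N=t$ and iterating gives the exponents
$$\beta_k=\alpha+(1-\alpha)2^{-k}.$$
They never fall below $\alpha$. Visits may come in bursts, so the general statement takes the form of a series.

**Theorem 1.** *Let $(i,c)$ be a table of a sampler at depth $h$, and let $a$ be a value. Almost surely, $\sum t^{-\beta_h}=\infty$ over the rounds that visit $(i,c)$, and $\sum t^{-\beta_{h+1}}=\infty$ over those visits in which $i$ draws $a$.*

### 3.2 A Sharp Threshold

Visiting every context is not the same as sampling every assignment, because a context may omit ancestors. A *trunk* consists of a sampler whose separator contains all its ancestors, together with those ancestors. A pseudo tree has *type* $(m,m')$ if its largest trunk has $m$ agents and there are $m'$ other samplers. With at least two samplers, we always have $m\ge2$.

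**Theorem 2.** *Let $m\ge2$ and $m'\ge0$. RRS is complete on all DCOPs with a pseudo tree of type $(m,m')$ if and only if*
$$(1-\alpha)\Big(1-2^{-m}+\frac{m'}{2}\Big)\le1.\tag{4}$$
*If (4) fails, there is a counterexample with Boolean domains.*

On complete constraint graphs, $m'=0$ and every $\alpha$ works. For a given number of samplers, the worst case is $m=2$, where our counterexample is a tree. At $\alpha=0.45$, RRS is complete on every instance with at most four samplers, but it is incomplete on a tree with five samplers and five leaves. That tree defeats every $\alpha<5/9$.

## 4 A Kraft Law for Exploration

In this section, we first compute the sampling rates on convergent runs. Then we show that the runs needed for our lower bounds do occur.

### 4.1 Exact Sampling Rates

A *policy* $\sigma$ gives each table a distribution over values. Let $\bar S$ be the expected cost vector of a table $(i,c)$ when the context is $c$, and $i$ and its descendants draw from $\sigma$. We call $\sigma$ *strict* if, at every table, its support is exactly the set of minimizers of $\bar S$. We call it *pure* if every support is a single value.

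Sampler $i$ *deviates* in $x$ if $x_i$ is outside the support of $\sigma$ at $(i,c_i(x))$. The *level* $k(i,c)$ is the least number of deviating ancestors of $i$ in a sample that visits $(i,c)$. Define
$$K_\sigma(x)=\sum_{i\text{ deviates in }x}2^{-k(i,c_i(x))-1}.$$
This has the form of the sum in Kraft's [1949] inequality. Along a trunk, successive deviations cost $1/2,1/4,1/8,\dots$, and their total stays below 1. A deviation in a context that the policy reaches anyway costs $1/2$, however many deviations actually preceded it.

**Theorem 3.** *Almost surely, if the strategies converge to a strict policy $\sigma$, then the following hold, with constants that may depend on the run.*

1. *A table of level $k$ has $N_t=\Theta(t^{\beta_k})$.*
2. *Given the past, each sample $x$ is drawn in round $t$ with probability $\Theta(t^{-(1-\alpha)K_\sigma(x)})$.*
3. *A sample $x$ is drawn infinitely often if and only if $K_\sigma(x)\le1/(1-\alpha)$.*

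Strictness is automatic for generic costs, by an argument in the manner of Harsanyi [1973].

**Proposition 1.** *Fix the graph, the pseudo tree and the domains. For Lebesgue-almost all costs, almost surely, if the strategies converge then their limit is strict.*

### 4.2 Attraction to Strict Policies

The floor keeps rising while a table waits for its next visit, so it could erase what a rarely visited table has learned. The next theorem shows that, with positive probability, all tables nevertheless settle together.

**Theorem 4.** *Let $\sigma$ be a pure strict policy. With positive probability, the strategies converge to $\sigma$ and the set of samples ever drawn is exactly $\{x:K_\sigma(x)\le1/(1-\alpha)\}$.*

Such policies exist whenever each subtree has a unique optimal assignment in each context. Indeed, the policy that plays these optima is unchanged by refinement, and each of its values is a strict best response.

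## 5 Random Graphs and Trees

We now apply these results to two families of constraint graphs.

**Results on random DCOPs.** Random graphs of fixed density are a standard benchmark. Their trunks contain almost all agents, but the few remaining agents still matter. The *lexicographic* pseudo tree starts at vertex 1 and always moves to the smallest unvisited neighbor.

**Theorem 5.** *For fixed $0<p<1$ there are constants $C_1,C_2>0$ such that, with probability $1-o(1)$, the graph $G(n,p)$ with its lexicographic pseudo tree has both properties below.*

1. *If $1-\alpha\le C_1/\log n$, then RRS is complete for all domains and costs.*
2. *If $1-\alpha\ge C_2/\log n$, then RRS is incomplete for some costs on Boolean domains.*

**Results on trees.** Consider a Boolean path $w-y-u-v$ with cost
$$[w\ne y]+2[y\ne u]+3[u\ne v],\tag{5}$$
rooted at $y$. At a local optimum, $w=y$ and $v=u$. Then $y=u$ as well, since otherwise flipping $y$ saves 1. So local search always reaches cost zero.

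With contexts, however, $u$ can learn to contradict $y$. The leaf $v$ copies whatever $u$ draws, and this makes that draw look correct in hindsight. Join $g$ copies of the path by zero-cost edges from each $y$ to a root with a single value.

**Theorem 6.** *On this tree with $4g+1$ variables, every local optimum has cost zero. Yet for each fixed $\alpha$, with probability $1-e^{-\Omega(g)}$, every output of RRS in every round has cost $\Omega(g)$.*

## 6 Conclusion

Tabular regret rounding explores every context, but it need not explore every assignment. We gave the exact worst-case threshold for each type of pseudo tree, and a Kraft-type law that describes convergent runs with strict limits. The results concern what is eventually sampled and give no running-time guarantee. We have not proved that the strategies converge almost surely. Only Theorem 3 and Proposition 1 assume convergence.

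## A Technical Proofs

Let $d$ bound the domain sizes, and let $L$ bound the differences $|S^t(a)-S^t(a')|$. We use four standard facts, each of which holds almost surely.

- **(P1)** For adapted $Z_t\in[0,1]$, the series $\sum Z_t$ and $\sum\mathbb E[Z_t\mid\text{past}]$ diverge together. This is the conditional Borel–Cantelli lemma.
- **(P2)** The number of visits to a table in $(t/2,t]$ differs from the sum of their conditional probabilities by at most half that sum plus $O(\log t)$. This follows from Freedman's inequality.
- **(P3)** A sum of bounded martingale differences over the visits in $(s,t]$ is $O(\sqrt{(N_t-N_s)\log t})$, uniformly in $s$. This follows from Azuma's inequality and a union bound.
- **(P4)** If $|Y_t|\le Bw_t$ and $\mathbb E[Y_t\mid\text{past}]\le-\gamma w_t$, with $\gamma>0$ and predictable $w_t\in[0,1]$, then $\max_s\sum_{s<\tau\le t}Y_\tau=O(\log t)$. Indeed, $\mathbb E[e^{\lambda Y_t}\mid\text{past}]\le1$ for a small fixed $\lambda>0$, so Markov's inequality and a union bound apply.

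If the hypothesis of (P4) holds only eventually and with a random $\gamma$, we apply it to the rounds in which it holds, for each $\gamma=1,1/2,1/3,\dots$.

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We adapt the norm argument of Tammelin *et al.* [2015]. Let $\ell^t=R^t-R^{t-1}-r^t\ge0$ be the amount added by rounding. Summing this identity gives the first claim.

At a visit in round $t$, with previous visit $t'$, we have $\ell^t(a)\le L+\delta_t-\delta_{t'}$. Since $\langle R^{t-1},r^t\rangle=0$,
$$\|R^t\|^2-\|R^{t-1}\|^2=\|r^t\|^2+\sum_a\ell^t(a)\big(2\delta_t-\ell^t(a)\big).\tag{6}$$
This is at most $dL^2+2d\delta_t(L+\delta_t-\delta_{t'})$. The first visit contributes $O(\delta_t^2)$, and summing over the visits proves the second claim. ∎

*Proof of Theorem 1.* The first claim holds at the root because $\beta_0=1$. By (1), the second claim at depth $h$ implies the first at depth $h+1$. It remains to derive the second claim from the first.

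Let $\tau_1<\tau_2<\cdots$ be the visits, and put $e_j=\tau_j^{-\beta_h}$, so that $\sum e_j=\infty$. Call $j\ge2$ regular if $\tau_j\le2\tau_{j-1}$. The times of the other indices grow geometrically, so their $e_j$ have a finite sum.

For regular $j$, (3) and $\beta_{h+1}=(\alpha+\beta_h)/2\le\beta_h$ give
$$\tau_j^{-\beta_{h+1}}\pi^{\tau_j}(a)=\Omega\big(\min\{e_j,\sqrt{e_j/j}\}\big)=\Omega\big(\min\{e_j,1/j\}\big).$$
Since $e_j$ decreases, Cauchy condensation shows that $\sum_j\min\{e_j,1/j\}=\infty$. The sum over regular $j$ diverges too, and (P1) finishes the proof. ∎

### A.2 Proof of Theorem 2

*Sufficiency.* Fix an optimal solution and a trunk of size $m$. By Theorem 1 at the last agent of the trunk, $\sum t^{-\beta_m}=\infty$ over the rounds in which the whole trunk draws its optimal values.

We may let the trunk draw first. By (3), the other samplers then all draw their optimal values with probability $\Omega(t^{-(1-\alpha)m'/2})$. Condition (4) says precisely that $(1-\alpha)m'/2\le\beta_m$. By (P1), the optimum is sampled infinitely often.

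*Necessity.* We use Theorem 4, whose proof does not depend on this one. Take a path of Boolean samplers $u_1,\dots,u_m$, rooted at $u_1$, with $u_m$ adjacent to all its ancestors. Give $u_2$ another $m'$ sampler children, adjacent to no other sampler. All these edges have cost zero. Attach to each sampler $u$ a leaf $u'$ with cost $3[u\ne u']+[u'=0]$. The pseudo tree has type $(m,m')$.

Each leaf copies its parent's draw, which is then the parent's unique best response. Hence every pure policy is strict, and the output is optimal only for the all-ones sample $\mathbf 1$.

Let $\sigma$ play 0 everywhere, except that $u_2$ plays 1 when $u_1=0$. Every sampler deviates in $\mathbf 1$. The table of $u_j$ has level $j-1$. The other $m'$ tables have level 0, because $\sigma$ itself produces $u_2=1$. Thus $K_\sigma(\mathbf 1)=1-2^{-m}+m'/2$. If (4) fails, Theorem 4 shows that $\mathbf 1$ is never drawn with positive probability. ∎

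### A.3 Two Lemmas

The first lemma allows any history-dependent sampling rule, provided that $\pi^t$ is still computed from $R^{t-1}$ and the tables still follow (2). Fix a table. Let $\rho_t$ be its conditional probability of a visit in round $t$, and let $\bar S^t$ be the mean of $S^t$ given the past and a visit.

**Lemma 2.** *Fix $\beta\in(\alpha,1]$ and $b\ge0$. Almost surely, the following implication holds. Suppose that $\rho_t=\Omega(t^{\beta-1}\log^{-b}t)$ and $\bar S^t\to\bar S$. Suppose also that $\pi^t$ converges or that $\bar S$ has a unique minimizer. Then every non-minimizer $a$ of $\bar S$ satisfies*
$$\pi^t(a)=O\big(t^{(\alpha-\beta)/2}\log^{b/2}t\big).$$
*If moreover $\rho_t=O(t^{\beta-1}\log^bt)$, then $\pi^t(a)=\Omega(t^{(\alpha-\beta)/2}\log^{-b/2}t)$.*

*Proof.* Let $a^*$ minimize $\bar S$, and choose $\gamma>0$ smaller than every nonzero gap $\bar S(a')-\bar S(a^*)$.

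*Step 1: the norm is large.* By (P2), the window $W=(t/2,t]$ contains $\nu_t=\Omega(t^\beta\log^{-b}t)$ visits. Once $\delta_{t'}\ge L$, we have $\ell^t(a')\le\delta_t$ for all $a'$. From then on, (6) is at least $\delta_t\ell^t(a)$, and the norm is nondecreasing.

By (P3), $\sum_W(r^\tau(a^*)-r^\tau(a))\ge\gamma\nu_t$ for large $t$. By Lemma 1, $\sum_Wr^\tau(a^*)\le\|R^t\|$. Therefore
$$\sum_W\ell^\tau(a)=R^t(a)-R^{\lfloor t/2\rfloor}(a)-\sum_Wr^\tau(a)\ge\gamma\nu_t-2\|R^t\|.$$
It follows that $\|R^t\|^2\ge\delta_{t/2}(\gamma\nu_t-2\|R^t\|)$. Since $\nu_t/\delta_t\to\infty$,
$$\|R^t\|=\Omega\big(\sqrt{\delta_t\nu_t}\big)=\Omega\big(t^{(\alpha+\beta)/2}\log^{-b/2}t\big).\tag{7}$$

*Step 2: $\langle\pi^t,\bar S\rangle\to\bar S(a^*)$.* First suppose that $\pi^t\to\pi$. By (P3), the average of $r^\tau(a^*)$ over the visits tends to $\langle\pi,\bar S\rangle-\bar S(a^*)\ge0$. Since $\limsup N_t/\delta_t=\infty$, Lemma 1 forces this limit to be zero.

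Now suppose that $a^*$ is the unique minimizer. Put $\Delta_t=\|R^t\|-R^t(a^*)$ and $w_t=1-\pi^t(a^*)$. Then $\Delta_{t-1}\le w_t\|R^{t-1}\|_1$. At late visits, $|r^t(a^*)|\le Lw_t$, and the conditional mean of $r^t(a^*)$ is at least $\gamma w_t$.

Divide the bound on (6) by $\|R^t\|+\|R^{t-1}\|$, and use $\|R^t\|\ge\delta_t$. For a constant $C$, this gives
$$\Delta_t-\Delta_{t-1}\le\frac{C\delta_t}{\|R^{t-1}\|_1}+2d(\delta_t-\delta_{t'})-r^t(a^*).$$
When $\Delta_{t-1}\ge2C\delta_t/\gamma$, the first term is at most $\gamma w_t/2$. Consider the visits since the last one at which this condition failed. That visit left $\Delta$ at $O(\delta_t)$. Afterwards, the terms $\gamma w_\tau/2-r^\tau(a^*)$ sum to $O(\log t)$ by (P4), and the middle terms telescope. Hence $\Delta_t=O(\delta_t)$. With (7), this gives $\pi^t(a^*)\to1$.

*Step 3: non-minimizers stay near the floor.* By Step 2, the conditional mean of $r^t(a)$ at late visits is at most $-\gamma$. Apply (P4) from the last time $R(a)$ was rounded up, or from a fixed time if that is later. We obtain $R^t(a)\le\delta_t+O(\log t)$. Also $R^t(a)\ge\delta_{t/2}$, since $W$ contains a visit. So $R^t(a)=\Theta(t^\alpha)$, and (7) gives the upper bound.

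Under the additional hypothesis, (P2) gives $N_t=O(t^\beta\log^bt)$. Lemma 1 then gives $\|R^t\|=O(t^{(\alpha+\beta)/2}\log^{b/2}t)$, which yields the lower bound. ∎

**Lemma 3.** *Let $(i,c)$ have level $k$. Among the samples that visit it, the least total contribution of the ancestors of $i$ to $K_\sigma$ is $1-2^{-k}$.*

*Proof.* In any such sample, the $l$-th deviating ancestor from the top has level at most $l-1$. It therefore contributes at least $2^{-l}$, and there are at least $k$ such ancestors.

Conversely, take a visiting sample with exactly $k$ deviating ancestors. Suppose that the $l$-th one, $j$, has level less than $l-1$. Change the values above $j$ so as to produce the same context of $j$ with fewer deviations. By (1), all contexts from $j$ down to $i$ are unchanged. This contradicts the minimality of $k$. So the contributions are exactly $2^{-1},\dots,2^{-k}$. ∎

### A.4 Proofs of Theorem 3 and Proposition 1

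*Proof of Theorem 3.* Since the strategies converge to $\sigma$, at each table $\bar S^t$ converges to the vector $\bar S$ of $\sigma$. Values in the support have probability $\Theta(1)$.

We show by induction on depth that deviating values at a table of level $k$ have probability $\Theta(t^{-(1-\alpha)2^{-k-1}})$. The probability of visiting the table is a finite sum of products of its ancestors' probabilities. By the induction hypothesis and Lemma 3,
$$\rho_t=\Theta\big(t^{-(1-\alpha)(1-2^{-k})}\big)=\Theta(t^{\beta_k-1}).$$
By strictness, deviating values are non-minimizers of $\bar S$. Lemma 2 with $b=0$ gives them probability $\Theta(t^{(\alpha-\beta_k)/2})$, which completes the induction.

Part 1 now follows from (P2). Part 2 follows by multiplying over the samplers, and part 3 follows from (P1). ∎

*Proof of Proposition 1.* Call a policy an equilibrium if, at each table, its support is contained in the set of minimizers of $\bar S$. Since $\beta_h>\alpha$, Theorem 1 gives $\limsup N_t/\delta_t=\infty$ at every table. The first paragraph of Step 2 above then shows that every limit is an equilibrium.

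Add a unary cost vector $\theta_i$ to each sampler $i$. This does not affect the refinements or the equilibrium conditions of its descendants. By Fubini's theorem, it suffices to show that, for fixed original costs and almost all $\theta$, there are finitely many equilibria and all are strict.

We argue from the leaves upward. Fix a table of $i$ and one of the finitely many equilibria below $i$. Up to a constant vector, $\bar S=A\pi+\theta_i$, where $\pi$ is the table's distribution and the matrix $A$ does not depend on $\theta_i$.

If $\pi$ has support $J$, then $(A\pi+\theta_i)(a)=\mu$ for all $a\in J$, and $\sum_J\pi(a)=1$. This is a square linear system in $(\pi|_J,\mu)$. If it is singular, it is solvable only for $\theta_i$ in a proper affine subspace. Otherwise its solution is unique and depends only on $\theta_i|_J$. A tie with a value $a\notin J$ then requires one particular $\theta_i(a)$. Excluding these finitely many null sets completes the induction. ∎

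### A.5 Proof of Theorem 4

Call a sample $x$ *forbidden* if $(1-\alpha)K_\sigma(x)>1$. Let $x^\sigma$ be the sample without deviations. For a table of level $k$ at depth $h$, define the interval
$$I_t=t^{-(1-\alpha)2^{-k-1}}\cdot\big[\log^{-2^h}t,\ \log^{2^h}t\big].$$

We build an auxiliary process that updates its tables by (2) but samples differently. Up to a large fixed round $t_0$, it draws $x^\sigma$. Afterwards, at each table, each deviating value is drawn with probability equal to the point of $I_t$ nearest to its probability under $\pi^t$. The value of $\sigma$ gets the remaining probability, which is at least $1/2$ if $t_0$ is large. If the resulting sample is forbidden, it is replaced by $x^\sigma$.

The replacement probability is $O(t^{-1-\eta})$ for some $\eta>0$. So replacements almost surely occur finitely often. By Lemma 3, a table of level $k$ at depth $h$ is visited with probability within a factor $O(\log^bt)$ of $t^{\beta_k-1}$, where
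$$b=\sum_{j<h}2^j=2^h-1.$$
The replacement probability is negligible in comparison.

Given a visit, the agent and its descendants follow $\sigma$ with probability tending to one. Hence $\bar S^t\to\bar S$, whose unique minimizer is the value of $\sigma$. By Lemma 2, each deviating value has $\pi^t(a)$ within a factor $O(\log^{b/2}t)$ of $t^{-(1-\alpha)2^{-k-1}}$. Since $b/2<2^h$, eventually $\pi^t(a)\in I_t$.

Thus the auxiliary process almost surely alters only finitely many rounds. There is therefore a finite history $H$, containing no forbidden sample, after which it alters no round with positive probability.

The true algorithm produces $H$ with positive probability, because its strategies always have full support. After $H$, the two processes can be coupled to agree until the first alteration. So, with positive probability, the true strategies converge to $\sigma$ and no forbidden sample is ever drawn. On this event, all other samples are drawn infinitely often by Theorem 3. ∎

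### A.6 Proof of Theorem 5

Expose the graph during the search, letting the current vertex test unvisited vertices in increasing order until it finds a neighbor. Write $\lambda=\log_{1/(1-p)}n$, and let $s\to\infty$ with $s=O(\log n)$.

The first $n-s$ visited vertices form a path, except with probability at most $\sum_{j\ge s}(1-p)^j=o(1)$. The last of them and the $s$ unvisited vertices span an unexposed $G(s+1,p)$, which is connected with high probability (w.h.p.). So the last $s$ vertices are all descendants of the vertex in position $n-s$.

*Part 1.* Take $s=2\lceil2\lambda\rceil$. W.h.p., each vertex before position $n-s$ makes at most $s/2$ tests. It then has at least $s/2$ untested pairs with the last $s$ vertices, and so has a neighbor among them except with probability $n^{-2}$. Thus w.h.p. the first $n-s$ vertices form a trunk. Then $m'\le s$, and Theorem 2 applies.

*Part 2: the structure.* Take $s=\lfloor\lambda/4\rfloor$, and split positions $n-2s+1,\dots,n-s$ into $\lfloor s/3\rfloor$ consecutive triples. On arrival at the first vertex of a triple, that vertex and the two smallest unvisited vertices form a triangle with conditional probability $p^3$. In that case, the triple is this triangle. Hence w.h.p. there are $g=\Omega(\log n)$ triangular triples $(q_j,u_j,v_j)$, numbered downward.

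W.h.p., $\Omega(n)$ of the first $n/2$ vertices succeed at their first test. Their pairs with the last $2s$ vertices are untested. For each $j$, such a vertex has $u_j$ as its only neighbor among the last $2s$ with probability at least $p(1-p)^{2s}\ge pn^{-1/2}$. So w.h.p. there is such a vertex $y_j$ for every $j$. It satisfies
$$y_j\in Sep(u_l)\iff l\le j.\tag{8}$$

*The costs.* Let $U=\{u_1,\dots,u_g\}$. Give each agent $z\notin U$ a set of inputs $In(z)$. The root has none, $In(v_j)=\{q_j,u_j\}$, and every other such agent has its parent as its only input. Every sampler is then an input of some agent. With $\varepsilon=1/(3n)$ and $h(z)$ the depth of $z$, let the total cost be
$$\sum_{z\notin U}\varepsilon^{h(z)}x_z\Big(2\sum_{i\in In(z)}(1-x_i)-1\Big)+\varepsilon^n\sum_{u\in U}x_u.$$
All pairwise terms lie on edges of the graph.

The all-ones assignment minimizes each term of the first sum. Any other assignment raises one of these terms by at least $\varepsilon^{n-1}>n\varepsilon^n$. So all-ones is the unique optimum.

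The descendants of an agent $z\notin U$ change its cost difference by at most $2n\varepsilon^{h(z)+1}<\varepsilon^{h(z)}$. Its unique best response is therefore the AND of its sampled inputs. The unique best response of $u_j$ is the refined value of $v_j$. In particular, only the sample $\mathbf 1$ produces an optimal output.

*The policy.* Let each sampler outside $U$ play the AND of its inputs. Let $u_j$ play 1 exactly when $q_j=1$ and its context is not all ones. By the preceding paragraph, this pure policy $\sigma$ is strict. Every $u_j$ deviates in $\mathbf 1$.

The all-ones table of $u_1$ has level 0. For $j\ge2$, consider the sample whose only zero is $y_{j-1}$. By (8), it gives $u_j$ the all-ones context, while $u_1,\dots,u_{j-1}$ all see a zero and do not deviate. The only deviating ancestors of $u_j$ are $y_{j-1}$ and its child. So the all-ones table of $u_j$ has level at most 2.

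Therefore $K_\sigma(\mathbf 1)\ge g/8$. By Theorem 4, RRS is incomplete whenever $1-\alpha>8/g$. ∎

### A.7 Proof of Theorem 6

The claim about local optima was shown in Sect. 5. The $g$ copies evolve independently. In one copy, suppose that $y$ draws $a$ and $u$ draws $a'$. By (5), the output is $(w,y,u,v)=(a,a',a',a')$, which costs 1 if $a\ne a'$. Moreover, $a'$ is the unique minimizer of the cost vector of $u$. Call $a=a'$ a *match*.

Consider an auxiliary copy in which $u$ caps its probability of matching at $t^{-\eta}$, where $\eta=(1-\alpha)/8$. By (3) applied to $y$, both tables of $u$ have $\rho_t=\Omega(t^{\beta_1-1})$. In both tables, $\bar S^t$ converges to a vector whose unique minimizer is the non-matching value. By Lemma 2, the strategy $\pi^t$ gives the matching value probability $O(t^{-(1-\alpha)/4})$. So the cap is eventually inactive.

As in A.5, there are $T\ge1$ and $q>0$ such that, with probability at least $q$, a true copy has conditional matching probability at most $p_t=t^{-\eta}$ in all rounds $t>T$. For $t\le T$, (3) gives a deterministic bound $p_t<1$. Hence $\sup_tp_t<1$.

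Let $J_t$ be the set of copies that have obeyed these bounds through round $t$. This set is known before the draws of round $t$. Put $g'=\lceil qg/2\rceil$. By Chernoff's bound, with probability $1-e^{-\Omega(g)}$ we have $|J_t|\ge g'$ for all $t$.

Given a past with $|J_t|\ge g'$, the probability that at most $\varepsilon g'$ copies fail to match in round $t$ is at most
$$\binom{g'}{\lfloor\varepsilon g'\rfloor}p_t^{(1-\varepsilon)g'}\le p_t^{g'/2},$$
for a small enough constant $\varepsilon>0$. These bounds sum over $t$ to $e^{-\Omega(g)}$. So, with probability $1-e^{-\Omega(g)}$, every output costs more than $\varepsilon g'$. ∎
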